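# On the number of modes of two-component $t$-mixtures: a short proof and the sharp bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alexandrovich, Holzmann and Ray (2013) showed that a mixture of two multivariate $t$ densities has at most $2d+1$ modes, where $d$ is the number of distinct eigenvalues of one dispersion matrix relative to the other. This gives at most three modes for proportional dispersion matrices, and they obtained at most two when both the dispersion matrices and the degrees of freedom agree. We derive all three statements from one product formula, using Rolle's theorem and the intermediate value theorem. A separate argument, based on the maximum principle, lowers the bound to $d+1$. This value is attained for every $d$ and every pair of degrees of freedom.

*Key words:* finite mixtures, number of modes, ridgeline, Rolle's theorem, $t$ distribution

## 1 Introduction

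Mixtures of multivariate $t$ distributions are used in cluster analysis when normal components are too sensitive to outliers, see McLachlan and Peel (2000). A fitted mixture is often interpreted through its modes, and in dimension $D>1$ these can outnumber the components. It is therefore useful to know how many there can be.

For two normal components, Ray and Lindsay (2005) reduced the question to a curve, the ridgeline, and Ray and Ren (2012) found the sharp bound $D+1$. Došlá (2009) gave bimodality criteria for special univariate Student mixtures. The general bounds for two $t$ components are due to Alexandrovich, Holzmann and Ray (2013), building on the thesis of Alexandrovich (2011). They develop ridgeline theory for elliptical densities, introduce the $\Pi$-function, compute its derivative by a matrix formula, diagonalize, and then bound the number of zeros of that derivative. The last step is not printed in their paper. We have not been able to consult the proofs in the thesis, so our comparison is with the route that the paper describes. For recent work on normal mixtures with more components, see Nguyen (2026).

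Here we give a short, self-contained proof of their theorem. We keep the ridgeline of Ray and Lindsay. From Ray and Ren we take the diagonalization, and the idea of discounting zeros that lie outside the parameter range of the ridgeline. The simplification is to write the critical point equation as $R(t)=1$, where $R$ is a product of powers of polynomials, and to consider $R$ on the whole real line. Both the degree count and the zeros to be discounted can then be read off from the factors. We need no general ridgeline theory and no matrix derivatives, and we never expand the polynomial whose zeros are counted.

Section 2 reduces the problem to one variable, and Section 3 completes the proof. Section 4 is not needed for that proof. It establishes the sharp bound $d+1$, which we have not found in the literature, and gives an example and an application.

## 2 The ridgeline of two $t$ densities

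Let $\mu_i\in\mathbb R^D$, let $\Sigma_i$ be positive definite and let $n_i>0$, $i=1,2$. We consider

$$g(x)=\sum_{i=1}^2 p_i\,k_i\Big(1+\frac{(x-\mu_i)^{\mathsf T}\Sigma_i^{-1}(x-\mu_i)}{n_i}\Big)^{-(n_i+D)/2}, \tag{1}$$

where the $k_i$ are normalizing constants and the weights $p_i\ge0$ sum to one. A *mode* is a local maximum, strict or not. Let $d$ be the number of distinct eigenvalues of $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$.

If $p_1p_2=0$ or $\mu_1=\mu_2$, then $g$ has only one critical point, so we exclude these cases. Exchanging the components does not change $d$, so we assume $n_1\ge n_2$. Set

$$a=\frac{n_1+D}{2},\qquad b=\frac{n_2+D}{2},\qquad A=a+1,\qquad B=b+1 .$$

We absorb the constants into the two quadratics and diagonalize these simultaneously by an affine change of coordinates. This gives

$$g=\frac{q_1^{-a}}{a}+\frac{q_2^{-b}}{b},\qquad q_1(x)=u_0+\sum_{k=1}^D\rho_kx_k^2,\qquad q_2(x)=v_0+\sum_{k=1}^D(x_k-\nu_k)^2, \tag{2}$$

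with $u_0,v_0>0$ and $\nu\ne0$. The $\rho_k>0$ are a common multiple of the reciprocals of the eigenvalues above, so they take $d$ distinct values $\lambda_1,\dots,\lambda_d$.

For $t>0$, the only critical point of $q_1+tq_2$ is its minimizer $x(t)$, given by $x_k(t)=t\nu_k/(t+\rho_k)$. This curve is the *ridgeline*. With $w_j=\lambda_j\sum_{k:\rho_k=\lambda_j}\nu_k^2$, the values of $q_1$ and $q_2$ along it are

$$u(t)=u_0+\sum_{j=1}^d\frac{w_jt^2}{(t+\lambda_j)^2},\qquad v(t)=v_0+\sum_{j=1}^d\frac{w_j\lambda_j}{(t+\lambda_j)^2}. \tag{3}$$

Omitting the terms with $w_j=0$ only lowers $d$, and at least one term remains. We may therefore assume that all $w_j>0$. Put

$$h(t)=g(x(t))=\frac{u(t)^{-a}}{a}+\frac{v(t)^{-b}}{b},\qquad R(t)=\frac{t\,v(t)^B}{u(t)^A}.$$

**Lemma 2.1.** *Every mode of $g$ is of the form $x(t)$, where $t>0$ is a local maximum of $h$. Moreover, for $t>0$,*

$$h'=|v'|\,v^{-B}\,(1-R). \tag{4}$$

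*Proof.* At a mode $x$ we have $q_1^{-A}\nabla q_1+q_2^{-B}\nabla q_2=0$. Hence $x=x(t)$ with $t=q_1(x)^A/q_2(x)^B$, and $t$ is a local maximum of $h$ because the curve is continuous. By (3), $v'<0$ and $u'=-tv'$. Substituting this in $h'=-u^{-A}u'-v^{-B}v'$ gives (4). ∎

Up to a constant factor, $R$ is the odds $(1-\Pi)/\Pi$ of the $\Pi$-function used in the earlier papers.

## 3 Bounds on the number of modes

**Theorem 3.1** (Alexandrovich, Holzmann and Ray 2013). *Let $g$ be the mixture (1), in any dimension $D$.*

1. *$g$ has at most $2d+1$ modes.*
2. *If $\Sigma_1$ and $\Sigma_2$ are proportional, then $g$ has at most three modes.*
3. *If $\Sigma_1=\Sigma_2$ and $n_1=n_2$, then $g$ has at most two modes.*

*Proof.* Take $m$ distinct modes. By Lemma 2.1 they give $m$ local maxima of $h$, and there is a local minimum between any two neighbouring ones. So $R=1$ at $2m-1$ points, and by Rolle's theorem

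$$R'\text{ has at least }2m-2\text{ positive zeros.} \tag{5}$$

Let $P(t)=\prod_j(t+\lambda_j)$. By (3), $U=P^2u$ and $V=P^2v$ are polynomials of degree $2d$ that are positive on all of $\mathbb R$. We have

$$R=t\,|P|^{2(A-B)}\,\frac{V^B}{U^A}, \tag{6}$$

and we use this formula to define $R$ on $\mathbb R$. Where $tP\neq0$, logarithmic differentiation gives

$$\frac{tR'}{R}=L+2(A-B)\frac{tP'}{P},\qquad L=1+B\,\frac{tV'}{V}-A\,\frac{tU'}{U}. \tag{7}$$

1\. If $A=B$, the positive zeros of $R'$ are zeros of the polynomial $UVL$. It has degree at most $4d$ and is nonzero at $0$.

If $A>B$, multiplying (7) by $PUV$ gives a polynomial of degree at most $5d$, again nonzero at $0$. By (6), $R$ is continuous, vanishes exactly at $0,-\lambda_1,\dots,-\lambda_d$, and is smooth elsewhere. By Rolle's theorem, the polynomial has a zero in each of the $d$ gaps between these points. So it has at most $4d$ positive zeros.

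In both cases (5) gives $2m-2\le4d$.

2\. This is part 1 with $d=1$.

3\. Here $d=1$ and $A=B$, with $U=u_0(t+\lambda_1)^2+w_1t^2$ and $V=v_0(t+\lambda_1)^2+w_1\lambda_1$. Thus $L(-\lambda_1)=1-2A<0$, while $L(0)=1$. Of the at most four zeros of $UVL$, one is therefore negative. Now (5) gives $2m-2\le3$, so $m\le2$. ∎

## 4 The sharp bound and an application

### The sharp bound

**Theorem 4.1.** *The mixture (1) has at most $d+1$ modes. In particular, it has at most two modes if $\Sigma_1$ and $\Sigma_2$ are proportional, whatever the degrees of freedom.*

We shall assign to each local minimum of $h$ a different pole of a rational function. The method resembles the scale-space arguments for univariate normal mixtures, see Carreira-Perpiñán and Williams (2003). It uses functions that map the upper half-plane $\mathbb H$ into itself, that is, Pick functions (Donoghue 1974), but no results from their theory.

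We first construct comparison functions from the level curves of $u^{-a}/a+v^{-b}/b$.

**Lemma 4.2.** *For $\ell,t>0$ the equations*

$$\frac{u_\ell^{-a}}{a}+\frac{v_\ell^{-b}}{b}=\ell,\qquad u_\ell^A=t\,v_\ell^B \tag{8}$$

*have a unique positive solution $u_\ell(t),v_\ell(t)$. The function $F_\ell=u_\ell+tv_\ell$ is decreasing in $\ell$ for $t>0$. It continues holomorphically to the sector $|\arg t|<\pi A/a$ on the Riemann surface of the logarithm. For $0<\arg t\le\pi$, its imaginary part is positive and decreasing in $\ell$.*

*Proof.* The positive solutions of the first equation are

$$u_\ell=\Big(\frac{1+z}{a\ell}\Big)^{1/a},\qquad v_\ell=\Big(\frac{1+1/z}{b\ell}\Big)^{1/b},\qquad z>0 .$$

The second equation then reads $J(z)=\log t+\frac Aa\log(a\ell)-\frac Bb\log(b\ell)$, where

$$J(z)=\frac Aa\log(1+z)-\frac Bb\log\Big(1+\frac1z\Big),\qquad J'(z)=\frac{Az/a+B/b}{z(1+z)} .$$

Thus $J$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, and it is holomorphic with $J'\neq0$ on $\mathbb C\setminus(-\infty,0]$.

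Since $B/b\ge A/a$, we have $\operatorname{Im}J(z)\ge(A/a)\arg z$ on $\mathbb H$. Also $J(\bar z)=\overline{J(z)}$, and $|\operatorname{Re}J(z)|\to\infty$ as $z\to0$ or $z\to\infty$. Hence compact subsets of the strip $S=\{|\operatorname{Im}\zeta|<\pi A/a\}$ have compact preimages, and $J:J^{-1}(S)\to S$ is a covering. As $S$ is simply connected, the real inverse of $J$ extends holomorphically to $S$, and it preserves the sign of the imaginary part. This continues $u_\ell$, $v_\ell$ and $F_\ell$, smoothly in $\ell$, and (8) persists.

Differentiating the first equation of (8) in $\ell$ and using the second gives $\partial_\ell F_\ell=-u_\ell^A$, which is negative for $t>0$. For $0<\arg t\le\pi$ we have $z\in\mathbb H$, so

$$\arg u_\ell>0>\arg v_\ell,\qquad A\arg u_\ell-B\arg v_\ell=\arg t .$$

Therefore $u_\ell$, $u_\ell^A$ and $tv_\ell=u_\ell^Av_\ell^{-b}$ all have arguments in $(0,\pi)$. This proves the last assertion. ∎

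*Proof of Theorem 4.1.* Take $m$ distinct modes, and hence $m$ local maxima of $h$. These are strict, because $h$ is analytic and not constant.

*Step 1: a perturbation.* In (3), delete the constant $v_0$ and add to both sums a term $j=0$ with $w_0=v_0\lambda_0$. As $\lambda_0\to\infty$, the new $h$ converges locally uniformly to the old one. Fix $\lambda_0>\max_{j\ge1}\lambda_j$ so large that the new $h$ still has $m$ local maxima, and use the new functions from now on.

The relations $v'<0$, $u'=-tv'$ and (4) still hold. Now $h(t)\to\infty$ as $t\to\infty$, so $h$ has at least $m$ local minima. The function

$$F(t)=u(t)+tv(t)=u_0+\sum_{j=0}^d\frac{w_jt}{t+\lambda_j}$$

has $d+1$ simple poles, and $\operatorname{Im}F(t)$ has the sign of $\operatorname{Im}t$. Since $F'=v$ decreases on $(0,\infty)$, we have $F(t)\le u(\tau)+tv(\tau)$ for all $t,\tau>0$. Put

$$f_\ell=F-F_\ell,\qquad E_\ell=\{t\in\mathbb H:\operatorname{Im}f_\ell(t)>0\}.$$

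By Lemma 4.2, $f_\ell(t)$ for $t>0$ and the set $E_\ell$ both increase with $\ell$.

*Step 2: each local minimum determines a component.* Let $s$ be a local minimum of $h$ and let $\ell=h(s)$. Then $R(s)=1$, so $u(s),v(s)$ solve (8) at $t=s$, and $f_\ell(s)=0$.

For real $t$ near $s$, choose $\tau$ near $s$ with $v(\tau)=v_\ell(t)$. From $h(\tau)\ge\ell$ we get $u(\tau)\le u_\ell(t)$, and hence $F(t)\le F_\ell(t)$. So $f_\ell$ has a local maximum at $s$. It is not constant, since its continuation has poles. Thus $f_\ell'>0$ just to the left of $s$, and $f_\ell'<0$ just to the right.

Say that a set *abuts* $r>0$ if it contains $r+iy$ for all small $y>0$. As $y\downarrow0$,

$$\operatorname{Im}f_\ell(r+iy)/y\to f_\ell'(r)\quad\text{locally uniformly in }r>0. \tag{9}$$

So a single connected component $W_s$ of $E_\ell$ abuts all points just to the left of $s$.

*Step 3: components and poles.* The boundary of $W_s$ contains a pole of $F$. Indeed, $\operatorname{Im}f_\ell$ vanishes on $\partial W_s\cap\mathbb H$. On $\mathbb H$ it is bounded above by $\operatorname{Im}F$, which tends to $0$ at infinity and at every real point other than a pole. Without a pole on the boundary, the maximum principle would give $\operatorname{Im}f_\ell\le0$ on $W_s$.

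On the other hand, for any $\ell>0$, each pole lies on the boundary of only one component of $E_\ell$. To see this, note that $1/f_\ell$ is a local holomorphic coordinate at the pole. Hence $\{\operatorname{Im}f_\ell>0\}$ meets a suitable small neighbourhood of the pole in a connected set. On this set $\operatorname{Im}F>\operatorname{Im}F_\ell>0$, so the set lies in $\mathbb H$.

*Step 4: different minima have different poles.* Let $s\ne s'$ be local minima with $\ell=h(s)\le\ell'=h(s')$, and suppose that $\partial W_s$ and $\partial W_{s'}$ share a pole. Since $E_\ell\subset E_{\ell'}$, Step 3 gives $W_s\subset W_{s'}$. So $W_{s'}$ abuts all $r$ just to the left of $s$ and all $r'$ just to the left of $s'$.

Join two such points $r,r'$ by a simple arc which, apart from its endpoints, lies in $W_{s'}$. The arc and the segment between $r$ and $r'$ bound a domain in $\mathbb H$. We have $\operatorname{Im}f_{\ell'}\ge0$ on its boundary, and hence inside it. By (9), $f_{\ell'}'\ge0$ on the segment. Letting $r\uparrow s$ and $r'\uparrow s'$, we find that $f_{\ell'}$ is nondecreasing between $s$ and $s'$.

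If $s>s'$, this contradicts $f_{\ell'}'<0$ just to the right of $s'$. If $s<s'$, it gives $f_{\ell'}(s)<f_{\ell'}(s')=0=f_\ell(s)$, which contradicts monotonicity in $\ell$.

There are only $d+1$ poles, so $m\le d+1$. ∎

### An example attaining the bound

Fix $n_1\ge n_2>0$ and $1\le d\le D$. In (2), take $u_0=v_0=1$, with $(\rho_k,\nu_k)=(\lambda_k,1)$ for $k\le d$ and $(\rho_k,\nu_k)=(\lambda_d,0)$ for $k>d$. Here $1<\lambda_1<\dots<\lambda_d$ are to be chosen. Up to a constant factor, (2) is then a mixture (1) with these degrees of freedom and this value of $d$.

We have $w_j=\lambda_j$ and $1\le v\le d+1$, so (3) gives

$$R\big(\sqrt{\lambda_j}\big)\ge\sqrt{\lambda_j}\,\Big(1+d+\sum_{i<j}\lambda_i\Big)^{-A},\qquad R(\lambda_j)\le4^A(d+1)^B\lambda_j^{-a}.$$

Choose the $\lambda_j$ successively so large that the first bound exceeds $1$ and the second is below $1$. Then $\sqrt{\lambda_1}<\lambda_1<\sqrt{\lambda_2}<\dots<\lambda_d$. Since $R(0)=0$ and $R(t)\to\infty$ as $t\to\infty$, (4) shows that $h$ has at least $d+1$ local maxima.

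Each local maximum $t_0$ gives a mode of $g$. For $x$ near $x(t_0)$, choose $t$ near $t_0$ with $v(t)=q_2(x)$. Since $x(t)$ minimizes $q_1+tq_2$, we have $q_1(x)\ge u(t)$, and so $g(x)\le h(t)\le h(t_0)$. These modes are distinct because $v$ is strictly decreasing. By Theorem 4.1, $g$ has exactly $d+1$ modes.

### Statistical application

Likelihood-ratio tests of one mode against two, as in Holzmann and Vollmer (2008), are designed for models in which no further modes occur. Alexandrovich, Holzmann and Ray (2013) noted that two $t$ components with equal dispersion matrices and equal degrees of freedom form such a model. By Theorem 4.1, it suffices that the dispersion matrices are proportional. Carrying out the test also requires an explicit description of the unimodal parameter region, which we do not derive here.
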